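\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\avg}[2]{\langle #1\rangle_{#2}}
\newcommand{\Rover}{R_T^{\mathrm{over}}}
\newcommand{\Rexpl}{R_T^{\mathrm{expl}}}

\title{Mean-Field Bayesian Optimisation Without Discretisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret bound of Steinberg, Ziomek, Jusup and Bogunovic for MF-GP-UCB, an algorithm that optimises the unknown average payoff of a large cooperative population. The original proof rounds the optimal action distribution to a grid. This changes both the payoff and the measure under which it is averaged, and controlling the two changes takes most of the work. We give a short, self-contained proof in which the optimal distribution is never moved. One exponential integral controls the error of the confidence bound on the whole domain, and hence its average under every distribution at once. The assumptions, exploration bonuses and leading term stay the same, while the additive term improves by a factor proportional to the number of actions.
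\end{abstract}

\section{Introduction}

Bayesian optimisation (BO) searches for the maximum of an unknown function using few evaluations, but its guarantees deteriorate quickly with the dimension of the input. When the input lists the actions of many agents, such as the positions of all taxis in a fleet, this dimension is enormous. \citet{steinberg2025} observed that the obstacle disappears if an agent's payoff depends on the others only through the distribution of their actions. Their main theorem bounds the expected regret of an algorithm called MF-GP-UCB by a quantity that does not involve the size of the population.

In this setting the action distribution has two roles: it is an argument of the payoff function, and it is the law of the action at which the payoff is evaluated. The original analysis replaces the optimal distribution by a nearby grid point, and so pays for each role separately. Its authors identify this step as the main difficulty. This leads to the following question:

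\medskip
\textit{Can the regret bound of MF-GP-UCB be proved without approximating the optimal distribution?}
\medskip

\begin{tcolorbox}[colback=green!5!white,colframe=black]
\textbf{Contribution 1:} We prove the bound from a single lemma. The proof needs no grid and no comparison of sampling distributions, and its only Gaussian estimate is $\E[e^Z]=\sqrt e$ for $Z\sim\mathcal N(0,1)$.
\end{tcolorbox}
\begin{tcolorbox}[colback=blue!5!white,colframe=black]
\textbf{Contribution 2:} The same argument gives explicit constants and divides the order of the additive term by the number of actions.
\end{tcolorbox}

\section{Related Work}

\paragraph{Expected regret in BO}
The closest work is that of \citet{steinberg2025}, to whom the setting, algorithm and theorem are due. Theirs is the only earlier proof of the theorem that we know. It adapts the analysis of \citet{takeno2023}, whose discretisation goes back to \citet{srinivas2010}. We retain two standard ingredients of that proof: the splitting of regret at an upper confidence bound \citep{russo2014}, and the bound on the sum of posterior variances \citep[Lemmas 5.3 and 5.4]{srinivas2010}. Both are reproved below.

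\paragraph{Uniform confidence bounds and volume arguments}
\citet{lederer2019} extend a confidence bound from a grid to the whole domain using continuity of the function, the posterior mean and the posterior standard deviation. We use the same transfer between nearby points. Lipschitz bounds on the standard deviation that do not grow with the data appear in \citet{curi2020} and \citet{takeno2026}, and the latter uses one to bound the expected posterior error at the maximiser. In place of a grid, we borrow the shrunken simplex with which \citet{blum1999} analysed universal portfolios. Controlling a sample path through one exponential integral is also a classical idea \citep{garsia1970}. Our contribution is to combine these devices so that the rounding errors of the mean-field analysis never arise.

\section{Problem Statement}\label{sec:problem}

We work in the setting of \citet{steinberg2025}. Let $A$ and $C$ be finite sets of actions and contexts, let $p$ be a distribution on $C$, and put $n=|A||C|$. We take $|A|\ge2$, since otherwise there is no regret. The possible population policies $\xi=(\xi(\cdot|c))_{c\in C}$ form a product of simplices $\Delta=\Delta_A^C\subset[0,1]^n$, which is convex and has dimension $n-|C|$. For a function $h$ of $z=(x,c,\xi)\in A\times C\times\Delta$, we write its population average as
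\[
\avg{h}{\xi}=\sum_{x\in A,\,c\in C}p(c)\,\xi(x|c)\,h(x,c,\xi).
\]
In round $t$, a controller selects $\xi_t\in\Delta$ as a function of the data $\cD_{t-1}=\{(z_s,y_s)\}_{s<t}$. A representative agent draws $c_t\sim p$ and $x_t\sim\xi_t(\cdot|c_t)$, and observes $y_t=f(z_t)+\eta_t$, where $z_t=(x_t,c_t,\xi_t)$ and $\eta_t\sim\mathcal N(0,R^2)$ is independent noise. With $\xi^\star$ a maximiser of $\avg{f}{\xi}$, the regret is
\[
R_T=\sum_{t=1}^T\big(\avg{f}{\xi^\star}-\avg{f}{\xi_t}\big).
\]

\paragraph{Assumptions on the black-box function}
The payoff is drawn from a known prior, $f\sim\mathcal{GP}(0,k)$, normalised as in the original proof so that $k(z,z)\le1$. The smoothness condition is also the original one.

\begin{assumption}\label{as:smooth}
The sample paths are differentiable in $\xi$, and there are $a,b>0$ such that, for each of the $n$ coordinates $j$ of $\xi$, the variable $L_j=\sup_z|\partial_j f(z)|$ satisfies $P(L_j>u)\le a\exp(-u^2/b)$ for all $u>0$.
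\end{assumption}

The exploration bonuses are defined in terms of
\[
\cG=b\big(\log(an)+\sqrt\pi/2\big)>0,\qquad \tau_t=\max\{1,\,n\cG t^2\}.
\]
The number $\tau_t^n$ is the grid size $|\Xi_t|$ of \citet{steinberg2025}. The floor at $1$ is imposed in their Appendix A.1, although their theorem does not display it. Appendix~\ref{ap:conventions} also treats the formula without the floor.

\section{Proposed Analysis}

Given $\cD_{t-1}$, the value $f(z)$ is Gaussian with mean and variance
\[
\mu_{t-1}(z)=\mathbf k^\top(\mathbf K_{t-1}+R^2\mathbf I)^{-1}\mathbf y,\qquad
\sigma_{t-1}^2(z)=k(z,z)-\mathbf k^\top(\mathbf K_{t-1}+R^2\mathbf I)^{-1}\mathbf k\le 1,
\]
where $\mathbf k=(k(z,z_s))_{s<t}$, $\mathbf y=(y_s)_{s<t}$ and $\mathbf K_{t-1}=(k(z_r,z_s))_{r,s<t}$. MF-GP-UCB plays
\[
\xi_t\in\arg\max_{\xi\in\Delta}\avg{U_t}{\xi},\qquad U_t=\mu_{t-1}+\beta_t\sigma_{t-1}.
\]
We write $\gamma_T=\sup_{z_1,\dots,z_T}\frac12\log\det(\mathbf I+R^{-2}\mathbf K_T)$ for the maximum information gain, and $u^+=\max\{u,0\}$.

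\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:smooth}, MF-GP-UCB with $\beta_t=2\log(n\tau_t^nt^2/\sqrt{2\pi})$ satisfies, for every $T\ge1$,
\[
\E[R_T]\le\beta_T^+\sqrt{DT\gamma_T}+\frac{6\cB}{|A|},
\]
where $D=2/\log(1+R^{-2})$ and $\cB=\sqrt{2|A|^3|C|}\,\min\{\cG^{-1},|A||C|\}$.
\end{theorem}

\begin{proof}[Proof sketch]
The complete argument is in Appendix~\ref{ap:proof}. Since $\xi^\star$ is itself a candidate in the acquisition step, the regret in round $t$ is at most
\[
\avg{f-U_t}{\xi^\star}+\avg{U_t-f}{\xi_t}.
\]
The second term has mean $\beta_t\E[\sigma_{t-1}(z_t)]$, and these means sum to at most $\beta_T^+\sqrt{DT\gamma_T}$. The first is at most the overshoot $\sup_z(f-U_t)(z)$, in which no sampling distribution appears. To bound the overshoot, we integrate the exponential of the standardised posterior error over the domain. Every $\xi$ lies in a small copy of $\Delta$ of known volume, and the error cannot be large throughout that copy without making the integral large. Lipschitz continuity carries the resulting confidence bound back to $\xi$.
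\end{proof}

Here $\beta_T^+=\beta_T$, except possibly when $T=1$ and $n=2$. Theorem~\ref{thm:main} thus gives the bound $\E[R_T]\le\mathcal O(\beta_T\sqrt{T\gamma_T}+\cB)$ of \citet[Theorem 4.1]{steinberg2025}, with the same $\beta_t$ and $\cB$. In particular, it is independent of the number of agents. Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}\label{tab:comparison}
\medskip
\begin{tabular}{l|l|l}
 & \citet{steinberg2025} & This paper\\
\midrule
Policy compared with $\xi_t$ & $\xi^\star$ rounded to a grid & $\xi^\star$\\
Terms in the regret decomposition & four & two\\
Gaussian estimates & maximal inequality, tail expectation & $\E[e^Z]=\sqrt e$\\
Lemmas quoted from other work & three & none\\
Additive term & $\mathcal O(1+\cB)$ & $6\cB/|A|$
\end{tabular}
\end{table}

\section{Conclusion}

We gave a short proof of the regret bound for MF-GP-UCB. Once the confidence bound is controlled uniformly, the optimal population policy is handled by the fact that an average is at most a supremum. One limitation is that the leading term is not improved. We keep the original bonus $\beta_t\sigma_{t-1}$, and our choice of scale uses its size, so the more customary bonus $\sqrt{\beta_t}\,\sigma_{t-1}$ would need a separate calculation.

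\section*{Impact Statement}
This work concerns the proof of an existing guarantee and does not alter the behaviour of any algorithm.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{ap:proof}

\begin{proof}
The acquisition rule gives $\avg{U_t}{\xi^\star}\le\avg{U_t}{\xi_t}$, and an average is at most a supremum. Hence
\begin{equation}\label{eq:split}
\E[R_T]\le
\underbrace{\sum_{t=1}^T\E\Big[\sup_z\,(f-U_t)(z)\Big]}_{\Rover}
+\underbrace{\sum_{t=1}^T\E\big[\avg{U_t-f}{\xi_t}\big]}_{\Rexpl}.
\end{equation}
The next two subsections show that $\Rover\le6\cB/|A|$ and $\Rexpl\le\beta_T^+\sqrt{DT\gamma_T}$.
\end{proof}

\subsection{Bounding $\Rover$}

For $a\ge1$, Assumption~\ref{as:smooth} gives $\E[L_j^2]\le\int_0^\infty\min\{1,ae^{-s/b}\}\,ds=b(1+\log a)\le\cG$, using $n\ge2$. By the mean value theorem and Minkowski's inequality, $L=\sum_jL_j$ therefore satisfies
\begin{equation}\label{eq:lip}
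|f(x,c,\xi)-f(x,c,\xi')|\le L\|\xi-\xi'\|_\infty,\qquad \E[L^2]\le n^2\cG.
\end{equation}
In the degenerate case $a<1$, this holds with $L=0$ (Appendix~\ref{ap:conventions}).

\begin{lemma}\label{lem:over}
For any $\beta_t\in\mathbb R$ and $\varepsilon\in(0,1]$, with $N=n\varepsilon^{1-n}$,
\[
\E\Big[\sup_z\,(f-U_t)(z)\Big]\le Ne^{-\beta_t}+\varepsilon n\sqrt{\cG}\,(3+\log N).
\]
\end{lemma}

\begin{proof}
Write $\E_t=\E[\,\cdot\,|\cD_{t-1}]$, $\mu=\mu_{t-1}$, $\sigma=\sigma_{t-1}$ and $\lambda=\sqrt{\E_t[L^2]}$. Call $z=(x,c,\xi)$ and $z'=(x,c,\xi')$ \emph{neighbours} if $\|\xi-\xi'\|_\infty\le\varepsilon$. The means of two random variables differ by at most their $L^2$ distance, and so do their standard deviations. Thus \eqref{eq:lip} gives, for all neighbours,
\begin{equation}\label{eq:near}
|f(z)-f(z')|\le\varepsilon L,\qquad
|\mu(z)-\mu(z')|\le\varepsilon\lambda,\qquad
|\sigma(z)-\sigma(z')|\le\varepsilon\lambda.
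\end{equation}

Let $W=(f-\mu)^+/\sigma\in[0,\infty]$, with $0/0=0$. At each fixed $z$, the posterior law of $W(z)$ is that of the positive part of a standard Gaussian, or a point mass at zero if $\sigma(z)=0$. Hence $\E_t[e^{W(z)}]\le1+\sqrt e<e$. Let $\nu$ be the uniform probability measure on $\Delta$, and define $\omega\ge0$ by
\[
e^\omega=\varepsilon^{1-n}\sum_{x,c}\int_\Delta e^{W(x,c,\xi)}\,d\nu(\xi).
\]
By Tonelli's theorem $\E_t[e^\omega]\le eN$. In particular, $\omega$ is almost surely finite.

Now take any $z=(x,c,\xi)$. The set $(1-\varepsilon)\xi+\varepsilon\Delta$ is contained in $\Delta$, lies within $\varepsilon$ of $\xi$ in the norm $\|\cdot\|_\infty$, and has $\nu$-measure $\varepsilon^{n-|C|}\ge\varepsilon^{n-1}$. The average of $e^{W(x,c,\cdot)}$ over this set is therefore at most $e^\omega$. So $z$ has a neighbour $z'$ with $W(z')\le\omega$, which means $f(z')\le\mu(z')+\omega\sigma(z')$. Moving back to $z$ with \eqref{eq:near}, we obtain, simultaneously for all $z$,
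\[
f(z)-U_t(z)\le(\omega-\beta_t)\sigma(z)+\varepsilon(L+\lambda+\omega\lambda)
\le e^{\omega-\beta_t-1}+\varepsilon(L+\lambda+\omega\lambda),
\]
where the last step uses $0\le\sigma\le1$ and $u^+\le e^{u-1}$. Jensen's inequality gives $\E_t[L]\le\lambda$ and $\E_t[\omega]\le1+\log N$, so the right-hand side has conditional mean at most $Ne^{-\beta_t}+\varepsilon\lambda(3+\log N)$. Finally, $\E[\lambda]\le\sqrt{\E[L^2]}\le n\sqrt\cG$.
\end{proof}

It remains to substitute the exploration bonuses. Take $\varepsilon=\tau_t^{-2}$, so that $N=n\tau_t^{2n-2}$. As $n\ge2$ and $\tau_t\ge\tau_1\ge1$,
\[
Ne^{-\beta_t}=\frac{2\pi}{n\tau_t^2t^4}\le\frac{\pi}{\tau_1t^4},
\qquad
3+\log N\le2n(1+\log\tau_t)\le4n\sqrt{\tau_t}.
\]
Also, $\sum_{t\ge1}\sqrt{n\cG}\,\tau_t^{-3/2}\le3/(2\tau_1)$. Indeed, if $n\cG\ge1$, the sum equals $\tau_1^{-1}\sum_{t\ge1}t^{-3}$. Otherwise $\tau_1=1$, and it is a lower Riemann sum, with step $\sqrt{n\cG}$, for $\int_0^\infty\min\{1,s^{-3}\}\,ds=3/2$. Since $\cB=\sqrt2\,|A|\,n^{3/2}/\tau_1$, Lemma~\ref{lem:over} yields
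\[
\Rover\le\sum_{t\ge1}\Big(\frac{\pi}{\tau_1t^4}+4n^{3/2}\sqrt{n\cG}\,\tau_t^{-3/2}\Big)
\le\frac{4+6n^{3/2}}{\tau_1}\le\frac{8n^{3/2}}{\tau_1}\le\frac{6\cB}{|A|}.
\]

\subsection{Bounding $\Rexpl$}

This step is the standard one \citep{srinivas2010,steinberg2025}. Given $\cD_{t-1}$, the policy $\xi_t$ is fixed, $f$ has mean $\mu_{t-1}$, and $(x_t,c_t)$ has law $\xi_t(x|c)p(c)$. Therefore
\[
\E\big[\avg{U_t-f}{\xi_t}\big]=\beta_t\,\E\big[\avg{\sigma_{t-1}}{\xi_t}\big]=\beta_t\,\E[\sigma_{t-1}(z_t)].
\]
By concavity, $s\le\frac D2\log(1+R^{-2}s)$ for $s\in[0,1]$. Expanding the determinant by successive Schur complements, we get
\[
\sum_{t=1}^T\sigma_{t-1}^2(z_t)\le\frac D2\sum_{t=1}^T\log\big(1+R^{-2}\sigma_{t-1}^2(z_t)\big)
=\frac D2\log\det(\mathbf I+R^{-2}\mathbf K_T)\le D\gamma_T.
\]
As $\beta_t$ is non-decreasing, the Cauchy--Schwarz inequality gives $\Rexpl\le\beta_T^+\sqrt{DT\gamma_T}$.

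\section{Degenerate Parameter Values}\label{ap:conventions}

\paragraph{The case $a<1$}
Letting $u\downarrow0$ in Assumption~\ref{as:smooth} gives $P(L_j=0)\ge1-a>0$. Each $\partial_jf(z)$ is then a Gaussian variable with an atom at zero, so it vanishes almost surely. Integrating along segments and using continuity shows that $f$ almost surely does not depend on $\xi$. Thus \eqref{eq:lip} holds with $L=0$.

\paragraph{Bonuses without the floor}
Suppose $\beta_t$ is defined with $n\cG t^2$ in place of $\tau_t$. If $n\cG\ge1$, nothing changes. Otherwise only the rounds $t<(n\cG)^{-1/2}$ are affected, these being the rounds in which the nominal grid size $|\Xi_t|$ is below one. Inequality \eqref{eq:split} and the bound on $\Rexpl$ still hold. Lemma~\ref{lem:over} with $\varepsilon=1$ bounds the total overshoot of the affected rounds by a number depending only on $a$, $b$ and $n$. The bound $\mathcal O(\beta_T^+\sqrt{T\gamma_T}+\cB)$ therefore holds for this reading too, with a constant that depends on these parameters when $n\cG<1$.

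No proof can remove that dependence. Take $|A|=2$, $|C|=1$ and $f(x,c,\xi)=\theta_x$, with the $\theta_x$ independent standard Gaussians. Assumption~\ref{as:smooth} holds with $a=1$ and any $b>0$. Given $T$, choose $b$ so that the unfloored $\beta_T$ is zero. Then $\beta_t\le0$ for $t\le T$, and $\beta_T\sqrt{T\gamma_T}+\cB\le8$. With a probability $\rho>0$ that is independent of $T$, the first action played has value in $[1,2]$, the other has value at least $3$, and $\sum_{i\le s}(1+\eta_i)>0$ for all $s\ge1$. On this event the first action keeps a positive posterior mean and a standard deviation below one, while the other keeps mean zero and standard deviation one. The algorithm never switches, and so $\E[R_T]\ge\rho(T-1)$.

\end{document}
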